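\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage[onehalfspacing,nodisplayskipstretch]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Cost of Large Deviations Inequalities for Sampling Without
Replacement with Unknown Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample of $k$ distinct elements is to be built from independent draws from
an unknown distribution whose probabilities are at most $\rho/k$, for a fixed
$\rho<1$. As $k\to\infty$, exactly proportional inclusion probabilities can be
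had from $O(k)$ expected draws. We show that adding the uniform tail bound of
Foster and Hart raises the optimal worst-case cost, in populations of size at
least $3k/\rho$, to $(C(\rho)+o(1))\,k\ln k$, and we express $C(\rho)$ by
elliptic integrals.
\end{abstract}

Let $w=(w^{1},...,w^{n})$ be a probability vector on $[n]=\{1,...,n\}$ with
all $w^{i}\leq 1/k$. In answer to a question of Nisan, Foster and Hart [2024]
show that the pivotal method of Deville and Till\'{e} [1998] selects a set $S$
of $k$ distinct elements with
\begin{equation}
\PP[i\in S]=kw^{i}  \label{eq:prob}
\end{equation}
for every $i$, and
\begin{equation}
\PP\left[\frac{1}{k}|S\cap A|\geq \alpha+\delta\right]\leq \exp(-a\delta^{2}k)
\label{eq:tail}
\end{equation}
for every $\delta\geq 0$ and every set $A$, where $\alpha=\sum_{i\in A}w^{i}$.
They obtain $a=8/9$, and sampling with replacement has $a=2$. They also group
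the steps of their procedure into $k$ rounds, to match the $k$ draws of
sampling with replacement.

One difference between the two kinds of sampling remains. Sampling with
replacement needs only a source of independent draws from $w$, whereas the
rounds of Foster and Hart use the numerical values of the weights. Can their
result be improved so that it too needs only $O(k)$ draws?

To give this a chance, assume that $w^{i}\leq\rho/k$ for a fixed $\rho<1$.
Then $k$ distinct elements appear within $k/(1-\rho)$ expected draws, and so
there is no coupon-collector obstacle. We will see that (\ref{eq:prob}) can
indeed be obtained exactly from $O(k)$ expected draws, but that
(\ref{eq:tail}) cannot. For every fixed $0<a<2$, and uniformly in
$n\geq 3k/\rho$, the least worst-case expected number of draws that yields
(\ref{eq:prob}) and (\ref{eq:tail}) is
\begin{equation}
(1+o(1))\,\frac{k\ln k}{2\,\Gamma(\rho)}  \label{eq:main}
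\end{equation}
as $k\to\infty$, with $\Gamma$ given in (\ref{eq:Gamma}) below. For $\rho=1/2$
this is about $1.18\,k\ln k$. The lower bound holds even when (\ref{eq:prob})
is dropped. More generally, if (\ref{eq:tail}) is required only for
$\delta\geq\delta_{0}$, where $k^{-1/2}\leq\delta_{0}\to 0$, then the cost is
$(1+o(1))\,k\ln(1/\delta_{0})/\Gamma(\rho)$.

Exact simulation from a source with unknown probabilities is the subject of
``Bernoulli factories'' (Keane and O'Brien [1994], Nacu and Peres [2005]; for
dice, Morina et al.\ [2022]). The factory of Huber [2016] produces a single
event of probability $kw^{i}$ from $O(k/(1-\rho))$ expected draws. Closest to
our problem are the factories that output a $k$-element set with prescribed
marginals, given a separate coin for each element; see Sampford [1967],
Niazadeh, Paes Leme, and Schneider [2021], Paes Leme and Schneider [2022],
and, for polynomial bounds on the number of tosses in combinatorial factories,
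Paes Leme and Niazadeh [2026]. The requirement there is (\ref{eq:prob}). We
know of no earlier result on the additional cost of (\ref{eq:tail}).

\section{Blind Procedures}

Fix $0<\rho<1$, put $x:=kw$, and call $w$ \emph{admissible} if $x^{i}\leq\rho$
for all $i$. For a vector $v$ we write $v^{A}:=\sum_{i\in A}v^{i}$. A
\emph{blind procedure} knows $n$, $k$, and $\rho$, but not $w$. It observes
i.i.d.\ draws from $w$, may randomize, and stops after a number $T$ of draws
that may depend on what it has seen. It then outputs a set $S\subset[n]$ of
size $k$. It must stop almost surely when $w$ is admissible, and it is
\emph{exact} if (\ref{eq:prob}) holds for every admissible $w$. We count draws
only, and not computation.

We need one fact about known weights. Let $\Delta$ be the set of
$\tilde{x}\in[0,1]^{n}$ with $\tilde{x}^{[n]}=k$, and let $\mathfrak{X}^{\ast}$
be the pivotal method in a fixed order, as in Foster and Hart [2024]. Started
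at $\tilde{x}\in\Delta$, it gives $\PP[i\in S]=\tilde{x}^{i}$ and
\begin{equation}
\EE\left[\exp\left(\lambda(|S\cap A|-\tilde{x}^{A})\right)\right]
\leq\exp(\lambda^{2}k/8)  \label{eq:pivotal}
\end{equation}
for all real $\lambda$. Indeed, the law of $S$ is strongly Rayleigh
(Br\"{a}nd\'{e}n and Jonasson [2012]), and so the generating polynomial of
$|S\cap A|$, whose degree is at most $k$, has only real roots. Hence
$|S\cap A|$ is distributed as a sum of $k$ independent Bernoulli variables,
and Hoeffding's lemma applies.\footnote{Thus $a=2$ is available when the
weights are known.}

Next we define $\Gamma$. For a modulus $0<\kappa<1$ let
\begin{equation*}
K:=\int_{0}^{\pi/2}\frac{d\vartheta}{\sqrt{1-\kappa^{2}\sin^{2}\vartheta}},
\qquad
E:=\int_{0}^{\pi/2}\sqrt{1-\kappa^{2}\sin^{2}\vartheta}\,d\vartheta,
\end{equation*}
and let $K'$ be the value of $K$ at the modulus $\sqrt{1-\kappa^{2}}$.
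Put\footnote{The ratio $(K-E)/(\kappa K)$ is $\kappa$ times the mean of
$\sin^{2}\vartheta$ under the density proportional to
$(1-\kappa^{2}\sin^{2}\vartheta)^{-1/2}$. It therefore increases continuously
from $0$ to $1$, so that $\kappa$ is unique and $\Gamma$ is continuous.
Lemma \ref{l:strip} in the Appendix shows that $\Gamma>0$.}
\begin{equation}
\Gamma(\rho):=(1-\rho)\frac{\pi K'}{K}-\frac{\pi^{2}\sqrt{\rho}}{2\kappa K^{2}},
\qquad\text{where }\kappa\text{ solves }\ \frac{K-E}{\kappa K}=\sqrt{\rho}.
\label{eq:Gamma}
\end{equation}

This constant comes from a problem in one variable. In $tk$ draws, an element
with $x^{i}=y$ appears roughly $\mathrm{Poisson}(ty)$ times. For a sequence
$f=(f(N))_{N\geq 0}$ define the \emph{Poisson transform}
\begin{equation*}
\hat{f}(y):=e^{-ty}\sum_{N\geq 0}f(N)\frac{(ty)^{N}}{N!}.
\end{equation*}
The sequence $N/t$ has transform $y$, but it exceeds $1$ and so cannot serve
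as an inclusion probability. A sequence with values in $[0,1]$ is necessarily
biased on $[0,\rho]$, and $\Gamma(\rho)$ is the best exponential rate at which
the bias can decay. The following two lemmas, proved in the Appendix, are the
two halves of this statement in the form that we need.

\begin{lemma}
\label{l:lower}Let $\Gamma_{+}>\Gamma(\rho)$. There are $b\in(3\rho/4,\rho)$,
$y_{\ast}>1$, and $c>0$ such that, for all large $t$, every $f$ with
$|f(N)|\leq 1+N/t$ and $\int_{0}^{b}|\hat{f}(y)|\,dy\leq e^{-\Gamma_{+}t}$
satisfies $|\hat{f}(y_{\ast})|\leq e^{-ct}$.
\end{lemma}

\begin{lemma}
\label{l:upper}Let $0<\Gamma_{-}<\Gamma(\rho)$. There are
$\rho<\rho_{1}<\rho_{0}<1$ and $c>0$ such that, for all large $t$, there is a
real sequence $\psi$ with $\psi(0)=0$ and $|\psi(N)|\leq e^{-ct}$ for which
$f(N):=(N/t-\rho_{0})_{+}-\psi(N)$ satisfies
\begin{equation*}
\left|\EE\left[f(\mathrm{Binomial}(M,1/t))\right]\right|\leq e^{-\Gamma_{-}t}
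\qquad\text{for all integers }0\leq M\leq\rho_{1}t^{2}.
\end{equation*}
\end{lemma}

In the proofs, $c$ and $C$ are positive constants that may change from line to
line. They depend only on $\rho$ and on the fixed parameter ($\varepsilon$ or
$\Gamma_{\pm}$) of the statement being proved.

\section{General Procedures: The Lower Bound}

The lower bound requires only a small mean error.

\begin{theorem}
\label{th:lower}For every $\rho,\varepsilon\in(0,1)$ there is
$\delta_{\ast}>0$ such that the following holds whenever
$k^{-1/2}\leq\delta_{0}\leq\delta_{\ast}$ and $n\geq 3k/\rho$. If a blind
procedure, exact or not, satisfies
\begin{equation}
\EE\left[\left|\frac{1}{k}|S\cap A|-w^{A}\right|\right]\leq\delta_{0}
\label{eq:mean}
\end{equation}
for every admissible $w$ and every $A\subset[n]$, then for some admissible $w$
\begin{equation*}
\PP\left[T\geq(1-\varepsilon)\frac{k\ln(1/\delta_{0})}{\Gamma(\rho)}\right]
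\geq 1-\varepsilon.
\end{equation*}
\end{theorem}

\begin{proof}
Put $t:=(1-\varepsilon/2)\ln(1/\delta_{0})/\Gamma(\rho)$. Choose
$\Gamma_{+}>\Gamma(\rho)$ with $(1-\varepsilon/2)\Gamma_{+}<\Gamma(\rho)$, and
take $b$ and $y_{\ast}$ from Lemma \ref{l:lower}. All limits are as
$\delta_{0}\to 0$; thus $k,t\to\infty$ and $\delta_{0}=o(e^{-\Gamma_{+}t})$.

We choose the weights at random.\footnote{Independent unnormalized weights with
Poisson sampling are a standard device in lower bounds for estimation; see,
e.g., Wu and Yang [2016].} Let $m:=\lceil 2k/b\rceil\leq n$, let
$\xi^{1},...,\xi^{m}$ be i.i.d.\ uniform on $[0,b]$, and let $\Sigma$ be their
sum. Put $w^{i}:=\xi^{i}/\Sigma$ for $i\leq m$, and $w^{i}:=0$ otherwise. We
have $\EE|\Sigma-k|\leq C\sqrt{k}$. Since $w$ is admissible when
$\Sigma\geq kb/\rho$, it fails to be admissible with probability at most
$C/\sqrt{k}$. Given $\xi$, generate the draws as the labels of the successive
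arrivals of independent Poisson processes with rates $\xi^{1},...,\xi^{m}$.
Let $N^{i}$ be the number of arrivals of $i$ by time $t$, let $G$ be the event
that the procedure has stopped by time $t$, and put $p:=\PP[G]$. We will show
that $p\to 0$.

Define
\begin{equation*}
g(N):=\frac{1}{m}\sum_{i=1}^{m}\PP[G,\ i\in S\mid N^{i}=N],\qquad
h(N):=\frac{1}{m}\sum_{i=1}^{m}\PP[G\mid N^{i}=N],
\end{equation*}
so that $0\leq g\leq h\leq 1$. Given $N^{i}$, the history up to time $t$ is
independent of $\xi^{i}$. Therefore, for a Borel set $B\subset[0,b]$ and
$A:=\{i\leq m:\xi^{i}\in B\}$,
\begin{equation}
\EE\left[\mathbf{1}_{G}|S\cap A|\right]=\frac{m}{b}\int_{B}\hat{g}(y)\,dy,
\qquad
\EE\left[\mathbf{1}_{G}|A|\right]=\frac{m}{b}\int_{B}\hat{h}(y)\,dy.
\label{eq:gh}
\end{equation}

Given $\xi$ the set $A$ is fixed, and so (\ref{eq:mean}) yields
$\EE[\mathbf{1}_{G}\,|\,|S\cap A|-x^{A}|]\leq k\delta_{0}+C\sqrt{k}$.
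Moreover, $|x^{A}-\xi^{A}|\leq|\Sigma-k|$. Finally, $\xi^{A}$ and $|A|$ are
sums of $m$ independent terms in $[0,1]$, with means $(m/b)\int_{B}y\,dy$ and
$(m/b)\int_{B}dy$, from which they deviate by at most $\sqrt{m}$ in
expectation. Substituting in (\ref{eq:gh}) and using $k^{-1/2}\leq\delta_{0}$
gives
\begin{equation*}
\left|\int_{B}(\hat{g}(y)-py)\,dy\right|\leq C\delta_{0},\qquad
\left|\int_{B}(\hat{h}(y)-p)\,dy\right|\leq C\delta_{0}.
\end{equation*}
As $B$ is arbitrary, both integrands have $L^{1}[0,b]$ norm at most
$2C\delta_{0}\leq e^{-\Gamma_{+}t}$. They are the transforms of $g(N)-pN/t$
and $h(N)-p$, and so Lemma \ref{l:lower} gives
\begin{equation*}
py_{\ast}-e^{-ct}\leq\hat{g}(y_{\ast})\leq\hat{h}(y_{\ast})\leq p+e^{-ct}.
\end{equation*}
Since $y_{\ast}>1$, it follows that $p\to 0$.

Outside $G$, the number $T$ exceeds the number of arrivals by time $t$, which
is $(1+o(1))tk$ in probability. Thus, with probability tending to $1$, the
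vector $w$ is admissible and
$T\geq(1-\varepsilon)k\ln(1/\delta_{0})/\Gamma(\rho)$. Some realization of $w$
is therefore as claimed.
\end{proof}

\noindent\textbf{Remark.} Knowing every weight to within a fixed percentage
does not remove the logarithm. Fix $r=k/n<\rho$ and a small $\lambda>0$, and
require (\ref{eq:mean}) only when $|nw^{i}-1|\leq\lambda$ for all $i$. Repeat
the proof with $m=n$ and with $\xi^{i}$ uniform on
$J:=[(1-\lambda/2)r,(1+\lambda/2)r]$. Lemma \ref{l:lower} holds with $J$ in
place of $[0,b]$ and $y_{\ast}=2$, provided that $\Gamma_{+}$ is large enough:
use the first paragraph of its proof, and then the two-constants theorem in
the disc $|y|<3$ slit along $J$. The result is a lower bound of
$c\,k\ln(1/\delta_{0})$ draws, where $c>0$ depends on $r$ and $\lambda$.

\section{``Carry Over'' Procedures $\mathfrak{B}$}

We now attain the lower bound with an exact procedure.

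\begin{theorem}
\label{th:upper}For every $\rho,\varepsilon\in(0,1)$ there is
$\delta_{\ast}>0$ such that, whenever $k^{-1/2}\leq\delta_{0}\leq\delta_{\ast}$
and for every $n$, some exact blind procedure satisfies, for every admissible
$w$,
\begin{equation*}
\EE[T]\leq(1+\varepsilon)\frac{k\ln(1/\delta_{0})}{\Gamma(\rho)}
\end{equation*}
and
\begin{equation}
\PP\left[\frac{1}{k}|S\cap A|\geq w^{A}+\delta\right]
\leq\exp\left(-(2-\varepsilon)\delta^{2}k\right)  \label{eq:upper}
\end{equation}
for all $A\subset[n]$ and $\delta\geq\delta_{0}$. When $\delta_{0}=k^{-1/2}$,
inequality (\ref{eq:upper}) holds for all $\delta\geq 0$.
\end{theorem}

The same bound on the lower tail follows by taking complements.

The procedure computes an unbiased estimate of $x$ that lies in $\Delta$, and
hands it to $\mathfrak{X}^{\ast}$. Most of the time it makes $tk$ draws and
uses Lemma \ref{l:upper}. The remaining bias is carried over to a rarely used
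level with more draws, what that level cannot absorb is carried over to the
next one, and so on.\footnote{Removing a bias by means of a random level is
familiar (Rhee and Glynn [2015]), and so is averaging over subsamples in
Bernoulli factories (Nacu and Peres [2005], \L atuszy\'{n}ski et al.\ [2011]).
Accepting with probability proportional to a total, so as to make a ratio
unbiased, goes back to Lahiri [1951].} For the tail bound, the correction must
be small at every level, however rarely that level is used.

Put $t:=\lceil(1+\varepsilon/2)\ln(1/\delta_{0})/\Gamma(\rho)\rceil$ and
$\theta:=\delta_{0}/t$, and choose $\Gamma_{-}<\Gamma(\rho)$ with
$(1+\varepsilon/2)\Gamma_{-}>\Gamma(\rho)$. Throughout, $\delta_{0}$ is small,
so that $t$ is large and
\begin{equation}
e^{-Ct}\leq\delta_{0}\leq e^{-ct},\qquad
e^{-\Gamma_{-}t}\leq\delta_{0}^{1+c},\qquad 1/k\leq\delta_{0}^{2}.
\label{eq:sizes}
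\end{equation}
Take $\rho_{0},\rho_{1},\psi,f$ from Lemma \ref{l:upper}, and put
\begin{equation*}
\phi(N):=N/t-f(N)=\min\{N/t,\rho_{0}\}+\psi(N).
\end{equation*}
Then $|f(N)|\leq N/t$ and $0\leq\phi(N)\leq\rho_{0}+e^{-ct}<1$.

The \emph{levels} are $j=0,1,2,...$. For $j\geq 1$ let
\begin{equation*}
p_{j}:=t^{-2j},\qquad\rho_{j}:=\rho+\frac{\rho_{1}-\rho}{j},\qquad
\gamma_{j}:=\delta_{0}^{2j^{2}},
\end{equation*}
and let $p_{0}:=1-\sum_{j\geq 1}p_{j}$ and $\gamma_{0}:=1/t$. Let $X_{j}^{i}$
be the number of appearances of $i$ in the first $t^{j+1}k$ draws, divided by
$t^{j+1}$. Thus
\begin{equation*}
X_{j}^{[n]}=k,\qquad\EE[X_{j}]=x,\qquad\EE[X_{j-1}\mid X_{j}]=X_{j},\qquad
X_{j-1}^{i}\leq tX_{j}^{i}.
\end{equation*}
Element $i$ is \emph{heavy} at level $j$ if $X_{j}^{i}>\rho_{j}$. Let $H_{j}$
be the sum of $X_{j}^{i}$ over the heavy elements. Level $j$ is \emph{crowded}
if $H_{j}>\gamma_{j}k$, and $i$ is \emph{blocked} at level $j$ if it is heavy
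there or the level is crowded.

We define \emph{proposals} $W_{j}$ and \emph{remainders} $R_{j}$, both
functions of $X_{j}$. Put $\Phi^{i}:=\phi(tX_{0}^{i})$. Let $W_{0}:=0$ if
level $0$ is crowded and $W_{0}:=\Phi$ otherwise, and let
$R_{0}:=p_{0}(X_{0}-W_{0})$. For $j\geq 1$ let
\begin{align*}
D_{j}&:=\EE[R_{j-1}\mid X_{j}],\\
W_{j}^{i}&:=\left(X_{j}^{i}+D_{j}^{i}/p_{j}\right)
\mathbf{1}\{i\text{ is not blocked at level }j\},\\
R_{j}&:=D_{j}+p_{j}(X_{j}-W_{j}).
\end{align*}
Given $X_{j}$, the first $t^{j+1}k$ draws are in uniformly random order. Hence
$D_{j}$ can be computed without knowing $w$.

\begin{quotation}
\noindent\textbf{Procedure }$\mathfrak{B}$. In a \emph{trial}, choose level $j$
with probability $p_{j}$, make $t^{j+1}k$ new draws, compute $W:=W_{j}$, and
accept it with probability $W^{[n]}/((1+2/t)k)$. Repeat independent trials
until one is accepted. Then run $\mathfrak{X}^{\ast}$ from
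$\tilde{x}:=kW/W^{[n]}$.
\end{quotation}

\begin{proof}[Proof of Theorem \ref{th:upper}]
For $j\geq 1$, the remainder $R_{j}^{i}$ equals $D_{j}^{i}+p_{j}X_{j}^{i}$ if
$i$ is blocked at level $j$, and $0$ otherwise. Since
$|R_{0}^{i}|\leq p_{0}X_{0}^{i}$, induction gives
\begin{equation}
|R_{j}^{i}|\leq(p_{0}+...+p_{j})X_{j}^{i}\leq X_{j}^{i}.  \label{eq:R}
\end{equation}

\emph{The corrections are small.} We claim that, for $j\geq 1$,
\begin{equation}
|D_{j}^{i}|\leq\theta p_{j}X_{j}^{i}\qquad
\text{whenever }i\text{ is not blocked at level }j.  \label{eq:D}
\end{equation}
Condition on $X_{j}$. Chernoff bounds apply to hypergeometric variables
(Hoeffding [1963], Theorem 4). Hence an element that is not heavy at level $j$
is heavy at level $j-1$ with probability at most
\begin{equation*}
e_{j}:=\exp\left(-t^{j}(\rho_{j-1}-\rho_{j})^{2}/2\right)
\leq\exp(-ct^{j}/j^{4}).
\end{equation*}

Let $j\geq 2$, and let $i$ be unblocked at level $j$. Then
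$\EE[H_{j-1}\mid X_{j}]\leq H_{j}+te_{j}k\leq(\gamma_{j}+te_{j})k$. By
(\ref{eq:R}) and Markov's inequality,
\begin{equation*}
|D_{j}^{i}|\leq tX_{j}^{i}\,\PP[i\text{ is blocked at level }j-1\mid X_{j}]
\leq tX_{j}^{i}\left(e_{j}+\frac{\gamma_{j}+te_{j}}{\gamma_{j-1}}\right).
\end{equation*}
Here $\gamma_{j}/\gamma_{j-1}=\delta_{0}^{4j-2}$ and
$e_{j}/\gamma_{j-1}\leq\exp(Cj^{2}t-ct^{j}/j^{4})$. By (\ref{eq:sizes}), the
bracket is at most $\delta_{0}t^{-2j-2}$ for all $j\geq 2$ once $t$ is large,
which gives (\ref{eq:D}).

Now let $j=1$. If $X_{1}^{i}=0$ then $D_{1}^{i}=0$. Otherwise
$X_{1}^{i}\geq t^{-2}$, and it suffices to show that
$|D_{1}^{i}|\leq\delta_{0}t^{-5}$. We have
\begin{equation*}
|D_{1}^{i}|\leq\left|\EE[f(tX_{0}^{i})\mid X_{1}]\right|
+\PP[H_{0}>k/t\mid X_{1}].
\end{equation*}
The count $tX_{0}^{i}$ is the number of the $M:=t^{2}X_{1}^{i}$ copies of $i$
that occupy the first $tk$ of $t^{2}k$ positions. If the copies were placed
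independently, this number would be $\mathrm{Binomial}(M,1/t)$, and two copies
would collide with probability at most $M^{2}/(t^{2}k)$. So for every $i$ that
is not heavy at level $1$, Lemma \ref{l:upper} gives
\begin{equation}
\left|\EE[f(tX_{0}^{i})\mid X_{1}]\right|\leq e^{-\Gamma_{-}t}+2t^{3}/k
\leq\delta_{0}t^{-5}/2.  \label{eq:bias}
\end{equation}
Next write $H_{0}=H'+H''$, where $H'$ is the contribution of the elements that
are heavy at level $1$. Since level $1$ is not crowded, $H'$ has conditional
mean at most $\delta_{0}^{2}k$. The conditional mean of $H''$ is at most
$te_{1}k\leq k/(4t)$. Its terms are increasing functions of distinct
coordinates of a multivariate hypergeometric vector, and so have nonpositive
covariances (Joag-Dev and Proschan [1983]). Each term is at most $t$, and so
the conditional variance of $H''$ is at most $tk$. The inequalities of Markov
and Chebyshev now give
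\begin{equation*}
\PP[H_{0}>k/t\mid X_{1}]\leq 2t\delta_{0}^{2}+16t^{3}/k\leq\delta_{0}t^{-5}/2,
\end{equation*}
which completes the proof of (\ref{eq:D}).

\emph{The procedure is well defined.} If level $j$ is crowded then $W_{j}=0$,
and the trial is rejected. Otherwise $0\leq W_{j}^{i}\leq\rho_{0}+e^{-ct}$ for
all $i$, and
\begin{equation}
\sum_{i}|W_{j}^{i}-X_{j}^{i}|\leq
\begin{cases}
H_{0}+tke^{-ct}\leq 2k/t & \text{if }j=0,\\
H_{j}+\theta k\leq 2\theta k & \text{if }j\geq 1.
\end{cases}
\label{eq:close}
\end{equation}
Thus $|W^{[n]}-k|\leq 2k/t$, the acceptance probability is at most $1$, and
$\tilde{x}\in\Delta$.

\emph{Exactness and cost.} By definition,
$\EE[R_{j}]=\sum_{\ell\leq j}p_{\ell}(x-\EE[W_{\ell}])$. For $j\geq 1$ we have
$R_{j}=0$ unless some element is heavy at level $j$. As $w$ is admissible,
this has probability at most $n\exp(-ct^{j+1}/j^{2})$. So $\EE[R_{j}]\to 0$ as
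$j\to\infty$, by (\ref{eq:R}), and the proposal of a trial satisfies
$\EE[W]=x$. A trial is therefore accepted with probability $1/(1+2/t)$, and
the law of the accepted trial has density $W^{[n]}/k\leq 2$ with respect to
the law of a trial. Hence $\EE[\tilde{x}]=\EE[W]=x$, which gives
(\ref{eq:prob}). By Wald's identity,
\begin{equation*}
\EE[T]=(1+2/t)\sum_{j\geq 0}p_{j}t^{j+1}k\leq(t+C)k
\leq(1+\varepsilon)\frac{k\ln(1/\delta_{0})}{\Gamma(\rho)}.
\end{equation*}

\emph{The tails.} Put $\zeta:=(\tilde{x}^{A}-x^{A})/k$. We claim that for all
$\delta>0$
\begin{equation}
\PP\left[|\zeta|\geq 4\theta+\delta\right]\leq 8\exp(-\delta^{2}tk/18).
\label{eq:zeta}
\end{equation}
In view of the density, it suffices to prove half of this bound for a single
trial at a given level, on the event $W\neq 0$. Note that
$|\tilde{x}^{A}-W^{A}|\leq|W^{[n]}-k|$. At a level $j\geq 1$,
(\ref{eq:close}) thus gives $|\tilde{x}^{A}-X_{j}^{A}|\leq 4\theta k$, and we
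apply Hoeffding's inequality to $X_{j}^{A}/k$, which is an average of at least
$tk$ i.i.d.\ Bernoulli variables. At level $0$ we have
\begin{equation*}
|\tilde{x}^{A}-x^{A}|\leq|\Phi^{A}-x^{A}|+|\Phi^{[n]}-k|.
\end{equation*}
By (\ref{eq:bias}) and $|f(N)|\leq N/t$,
\begin{equation*}
|\EE[\Phi^{A}]-x^{A}|\leq\theta k+\EE[H_{1}]\leq 2\theta k,
\end{equation*}
because
$\EE[H_{1}]=\sum_{i}x^{i}\,\PP[1+\mathrm{Binomial}(t^{2}k-1,w^{i})>\rho_{1}t^{2}]
\leq ke^{-ct^{2}}$.
Changing one of the $tk$ draws changes $\Phi^{A}$ by at most $3/t$. By the
bounded differences inequality (McDiarmid [1989]), $\Phi^{A}$ deviates from
its mean by $\delta k/2$ or more with probability at most
$2\exp(-\delta^{2}tk/18)$. The same estimates hold for $\Phi^{[n]}$, and
(\ref{eq:zeta}) follows.

By (\ref{eq:zeta}), $\zeta$ is the sum of a variable bounded by $4\theta$ and a
variable whose sub-Gaussian norm is at most $C/\sqrt{tk}$. Since
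$\EE[\zeta]=0$, we may center both summands. The standard bound on exponential
moments (Vershynin [2018], Proposition 2.5.2), applied either to the second
summand or to $\zeta$ itself, yields
\begin{equation*}
\ln\EE\left[e^{4\delta k\zeta}\right]\leq
C\min\{\theta\delta k,\ \theta^{2}\delta^{2}k^{2}\}+C\delta^{2}k/t.
\end{equation*}
The minimum is at most $\delta^{2}k/t$ when $\delta\geq\delta_{0}$, and also
for every $\delta\geq 0$ when $\delta_{0}=k^{-1/2}$. Finally, apply
(\ref{eq:pivotal}) with $\lambda=4\delta$, conditionally on $\tilde{x}$. By
Markov's inequality the probability in (\ref{eq:upper}) is at most
$\exp(-4\delta^{2}k+2\delta^{2}k+C\delta^{2}k/t)$, as required.
\end{proof}

\section{Reading the Bounds}

\textbf{The two theorems match.} Fix $0<a<2$, and suppose that a blind
procedure satisfies (\ref{eq:tail}) for all admissible $w$, all $A$, and all
$\delta\geq\delta_{0}$, where $\delta_{0}\geq k^{-1/2}$. Integrating the tails
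of $A$ and of its complement gives (\ref{eq:mean}) with
$(1+\sqrt{\pi/a})\delta_{0}$ in place of $\delta_{0}$. Theorem \ref{th:lower}
then shows that the worst-case expected cost is at least
$(1-o(1))k\ln(1/\delta_{0})/\Gamma(\rho)$ as $\delta_{0}\to 0$, provided that
$n\geq 3k/\rho$. Theorem \ref{th:upper} attains this. The choice
$\delta_{0}=k^{-1/2}$ gives (\ref{eq:main}). The choice
$\delta_{0}=\delta_{\ast}$ in Theorem \ref{th:upper} gives an exact procedure
with $O(k)$ expected draws for all large $k$.

\bigskip

\noindent\textbf{Other tail bounds.} The lower bound in (\ref{eq:main}) applies
to any guarantee that implies a mean error of order $k^{-1/2}$. This includes
the variance-dependent bounds in Theorems 1 and 2 of Foster and Hart [2024],
for which we claim no matching upper bound. It also includes (\ref{eq:prob})
together with $\mathrm{Var}(|S\cap A|)=O(k)$. In fact, by Theorem
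\ref{th:lower} with a constant $\delta_{0}$, an exact blind procedure that
uses $O(k)$ expected draws has $\mathrm{Var}(|S\cap A|)$ of order $k^{2}$ for
some admissible $w$ and some $A$ (again for $n\geq 3k/\rho$ and large $k$).

\bigskip

Some values of the constants, to two significant digits, are as follows:
\begin{equation*}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$\rho$ & $0.1$ & $0.25$ & $0.5$ & $0.75$ & $0.9$ \\ \hline\hline
$\Gamma(\rho)$ & $2.4$ & $1.2$ & $0.42$ & $0.089$ & $0.013$ \\ \hline
Coefficient of $k\ln k$ in (\ref{eq:main}) & $0.21$ & $0.40$ & $1.2$ & $5.6$ &
$38$ \\ \hline
\end{tabular}
\end{equation*}

\appendix

\section{Appendix. Bounds on Poisson Transforms}

Both lemmas follow from the maximum principle on one strip.\footnote{Bounding
the bias of a linear estimator by duality and complex analysis follows Moitra
and Saks [2013] and Polyanskiy, Suresh, and Wu [2017]. For the maximum
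principle with finitely many exceptional boundary points, and for the
two-constants theorem, see Ransford [1995].} From now on $i=\sqrt{-1}$. Note
that if $|f(N)|\leq 1+N/t$ then $\hat{f}$ is entire and
\begin{equation}
|\hat{f}(y)|\leq(1+|y|)\,e^{t(|y|-\re y)}.  \label{eq:growth}
\end{equation}

Let $\sn,\cn,\dn$ be the Jacobi functions with the modulus $\kappa$ of
(\ref{eq:Gamma}). Put $\beta:=E/K$ and $\mu:=\pi/(2K)$, so that
$\rho=(1-\beta)^{2}/\kappa^{2}$. Since $\beta$ is the mean of $\dn^{2}$ on
$[0,K]$, we have $0<1-\beta<\kappa^{2}$. The Cauchy--Schwarz inequality gives
$EK\geq\pi^{2}/4$, i.e., $\beta\geq\mu^{2}$. Let
\begin{equation*}
Z(u):=\int_{0}^{u}(\dn^{2}v-\beta)\,dv,\qquad Z_{1}:=Z+\frac{\cn\dn}{\sn};
\end{equation*}
$Z$ is Jacobi's zeta function. We use the following classical facts (see,
e.g., Byrd and Friedman [1971]).

\begin{itemize}
\item $Z$ and $Z_{1}$ are odd and $2K$-periodic, and they vanish at $K$. In the
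strip $\Omega:=\{0\leq\im u\leq K'\}$, modulo $2K$, the only pole of $Z$ and of
$\sn$ is at $iK'$, and the only zero of $\sn$ is at $0$; all are simple.

\item $Z'=1-\beta-\kappa^{2}\sn^{2}$ and $Z_{1}'=1-\beta-\sn^{-2}$.

\item $\kappa\sn(u+iK')=1/\sn u$, $\ Z(u+iK')=Z_{1}(u)-i\mu$, and
$Z_{1}(u+iK')=Z(u)-i\mu$.

\item By the product formula for the theta function,
\begin{equation*}
Z(u)=2\mu\sin(2\mu u)\sum_{\ell=1,3,5,...}
\frac{1}{\cosh(2\ell\mu K')-\cos(2\mu u)}.
\end{equation*}
\end{itemize}

For $0\leq\im u<K'$ each term of the last sum has positive real part, and on
the upper edge of $\Omega$ we have $\im Z=-\mu$. Hence the only zeros of $Z$ in
$\Omega$ are the multiples of $K$. Define
\begin{gather*}
y(u):=\left(\frac{Z(u)}{\kappa\sn u}\right)^{2},\qquad
z(u):=1+\frac{2i\mu}{Z(u)},\\
V(u):=\Gamma(\rho)+2i\mu\left((1-\rho)u+\frac{1-\beta}{\kappa^{2}}Z_{1}(u)\right),
\qquad U:=y\cdot(z-1)-V.
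\end{gather*}
The functions $y$, $z$, $\re V$, and $\re U$ are $2K$-periodic. Differentiation
gives
\begin{equation}
V'=2i\mu\left(1-\frac{1-\beta}{\kappa^{2}\sn^{2}}\right)=yz',\qquad
U'=(z-1)y'.  \label{eq:deriv}
\end{equation}

\begin{lemma}
\label{l:strip}
(a) The functions $y$ and $U$ are holomorphic on $\Omega$. The functions $z$
and $V$ are holomorphic on $\Omega\setminus K\mathbb{Z}$, and
$\rho(\re z-1)_{+}-\re V$ is bounded from above there.

(b) On the lower edge, $0\leq y\leq\rho$ and $\re U=-\Gamma(\rho)$; also
$\re z=1$ and $\re V=\Gamma(\rho)$, except at $K\mathbb{Z}$.

(c) On the upper edge, $|z|=1$, $\re V=0$, $\re U=|y|-\re y$, and $|y|\leq 1$.

(d) $y(iK')=1$, $\re U(iK')=0$, $U'(iK')=0$, and $\Gamma(\rho)>0$.
\end{lemma}

\begin{proof}
(a) The zeros of $Z$ and $\sn$ at $0$ cancel, as do their poles at $iK'$. Near
$0$ we have $y=\rho+O(u^{2})$, $z-1=2i\mu/((1-\beta)u)+O(1)$, and
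$V=\rho(z-1)+O(1)$. So $U$ has no pole there. As $\re(i/u)\geq 0$ in $\Omega$,
the stated upper bound holds near $0$. Near $K$ the function $V$ is bounded,
and $\re z$ is bounded from above in $\Omega$ because
$Z'(K)=1-\beta-\kappa^{2}<0$.

(b) The functions $Z$, $Z_{1}$, and $\sn$ are real on the real line, which
gives everything except $y\leq\rho$. On $[0,K]$ we have $Z\geq 0$ and
\begin{equation*}
Z'\leq(1-\beta)\cn^{2}\leq(1-\beta)\cn\dn=(1-\beta)\sn'.
\end{equation*}
Hence $Z\leq(1-\beta)\sn$, i.e., $y\leq\rho$. Symmetry and periodicity extend
this to the whole line.

(c) Let $u=v+iK'$ with $v$ real. Then
\begin{equation}
z(u)=\frac{Z_{1}(v)+i\mu}{Z_{1}(v)-i\mu},\qquad
y(u)=(Z_{1}(v)-i\mu)^{2}\sn^{2}v,  \label{eq:top}
\end{equation}
and $\re V(u)=\Gamma(\rho)-2\mu(1-\rho)K'+2\mu^{2}(1-\beta)/\kappa^{2}$, which
is $0$ by (\ref{eq:Gamma}). It follows that $|z|=1$ and
$\re U=2\mu^{2}\sn^{2}v=|y|-\re y$.

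The inequality $|y|\leq 1$ says that $Q:=\sn^{-2}-Z_{1}^{2}\geq\mu^{2}$. It
suffices to show that $Q\geq\beta$ on $[0,K]$. From
$\sn^{-2}v=v^{-2}+(1+\kappa^{2})/3+O(v^{2})$ and the formula for $Z_{1}'$ we
get $Q(0)=2\beta-(1-\kappa^{2})\geq\beta$. Also $Q(K)=1$. Put
$q:=1-(1-\beta)\sn^{2}$, so that $\dn^{2}\leq q\leq 1$. At a critical point of
$Q$ in $(0,K)$ we have $Z_{1}=\cn\dn/(q\sn)$, and therefore
$Q\geq(q-\cn^{2})/(q\sn^{2})=\beta/q\geq\beta$.

(d) Letting $v\to 0$ in (\ref{eq:top}) gives $y=z=1$ at $iK'$. Thus $\re U=0$
there by (c), and $U'=0$ by (\ref{eq:deriv}). If $\Gamma(\rho)\leq 0$, the
nonconstant periodic harmonic function $\re U$ would be nonnegative on both
edges. It would then attain its minimum at $iK'$ with zero gradient, contrary
to Hopf's boundary lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:lower}]
We first pass from the integral to the maximum, for any fixed $0<b\leq 1$. By
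(\ref{eq:growth}) and Cauchy's estimate on $|y|=2$, the Taylor polynomial $P$
of $\hat{f}$ of degree $d$ is within $3e^{4t}2^{-d}$ of $\hat{f}$ on $[0,1]$.
This is at most $e^{-\Gamma_{+}t}$ for some $d\leq Ct$. Markov's inequality for
the derivative of a polynomial gives
$\max_{[0,b]}|P|\leq(8d^{2}/b)\int_{0}^{b}|P|$. Hence
$\max_{[0,b]}|\hat{f}|\leq Ct^{2}e^{-\Gamma_{+}t}$.

Now choose $\rho'<\rho$, $\sigma>1$, and $\lambda>0$ with
$b:=\sigma\rho'\in(3\rho/4,\rho)$ and $\sigma\Gamma(\rho')+\lambda<\Gamma_{+}$.
Use Lemma \ref{l:strip} with $\rho'$ in place of $\rho$. The function
\begin{equation*}
\ln|\hat{f}(\sigma y(u))|-t\sigma\re U(u)+t\lambda\left(1-\frac{\im u}{K'}\right)
\end{equation*}
is subharmonic and periodic on $\Omega$. It is at most $C$ on the lower edge by
(b) and the previous paragraph, and on the upper edge by (c) and
(\ref{eq:growth}). So it is at most $C$ on all of $\Omega$.

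Take $u=i(K'-s)$ with $s>0$ small. Then $y(u)$ is real, because $Z$ and $\sn$
are purely imaginary on the imaginary axis. By (d), $y(u)\to 1$ and
$\re U(u)=O(s^{2})$ as $s\to 0$. We may thus fix $s$ so that
$y_{\ast}:=\sigma y(u)>1$ and $\sigma\re U(u)-\lambda s/K'<0$, which gives the
result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:upper}]
Choose $\rho'\in(\rho,1)$ and $\tau<\tau'<\rho_{0}<1$ with
$\rho_{1}:=\tau\rho'>\rho$ and $\Gamma_{1}:=\tau\Gamma(\rho')>\Gamma_{-}$. Use
Lemma \ref{l:strip} with $\rho'$ in place of $\rho$, and put
$h(N):=(N/t-\rho_{0})_{+}$.

\emph{A dual estimate.} For a finite signed measure $\nu\neq 0$ on
$[0,\rho_{1}]$, with total variation $\Vert\nu\Vert$, let
\begin{equation*}
F(z):=\int e^{ty(z-1)}\,d\nu(y)=\sum_{N\geq 0}F_{N}z^{N},\qquad
B(\nu):=\sum_{N}|F_{N}|+e^{-\Gamma_{1}t}\Vert\nu\Vert.
\end{equation*}
The function $\ln|F(z(u))|-t\tau\re V(u)$ is subharmonic and periodic inside
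$\Omega$. It is bounded from above by (a), since
$|F(z)|\leq\Vert\nu\Vert\exp(t\tau\rho'(\re z-1)_{+})$. By (b) and (c) it is at
most $\ln B(\nu)$ on both edges, except at two points in each period. Hence
$|F(z(u))|\leq B(\nu)\exp(t\tau\re V(u))$ inside $\Omega$.

As $v$ runs over $(0,2K)$, $Z_{1}(v)$ decreases from $+\infty$ to $-\infty$
with nonzero derivative. By (\ref{eq:top}), $z$ therefore maps one period of
the upper edge once around the unit circle, counterclockwise, and $z'\neq 0$
there (at $iK'$ because the pole of $Z$ is simple). So $z$ maps the nearby part
of $\Omega$, modulo $2K$, conformally onto an outer neighborhood of the circle.
As a function of $z$, $\re V$ vanishes on the circle, and by (\ref{eq:deriv})
and (c) its gradient there has norm $|y|\leq 1$. Thus there is $r>1$,
independent of $t$ and $\nu$, such that $\tau\re V\leq\tau'\ln r$ on $|z|=r$.
Cauchy's estimate gives $|F_{N}|\leq B(\nu)r^{\tau't-N}$, and so
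\begin{equation}
\left|\int\hat{h}\,d\nu\right|=\left|\sum_{N>\rho_{0}t}F_{N}h(N)\right|
\leq\omega B(\nu),\qquad\omega:=Cr^{-(\rho_{0}-\tau')t}.  \label{eq:dual}
\end{equation}

\emph{The choice of $\psi$.} Consider the convex set of all functions
$\hat{\psi}+g$ in $C[0,\rho_{1}]$ with $\sup|\psi|\leq\omega$ and
$\max|g|\leq\omega e^{-\Gamma_{1}t}$. Its support function is $\omega B(\nu)$.
By (\ref{eq:dual}) and the separation theorem, $\hat{h}$ lies in its closure.
So some $\psi$ with $\sup|\psi|\leq\omega$ has
$|\hat{h}-\hat{\psi}|\leq 2\omega e^{-\Gamma_{1}t}$ on $[0,\rho_{1}]$. At $y=0$
this bounds $|\psi(0)|$, and so resetting $\psi(0)$ to $0$ at most doubles the
error. For large $t$, the sequence $f=h-\psi$ thus satisfies
$|\hat{f}|\leq e^{-\Gamma_{1}t}$ on $[0,\rho_{1}]$.

\emph{From Poisson to binomial.} Put
$f_{M}:=\EE[f(\mathrm{Binomial}(M,1/t))]$; then $f_{0}=0$. Thinning a
$\mathrm{Poisson}(t^{2}y)$ variable shows that
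$e^{t^{2}y}\hat{f}(y)=\sum_{M}f_{M}(t^{2}y)^{M}/M!$. For
$1\leq M\leq\rho_{1}t^{2}$, Cauchy's estimate on the circle $|y|=M/t^{2}$ and
the inequality $M!\leq e\sqrt{M}(M/e)^{M}$ give
\begin{equation}
|f_{M}|\leq et\max_{|y|\leq\rho_{1}}|\hat{f}(y)|\,e^{-t^{2}(|y|-\re y)}.
\label{eq:inverse}
\end{equation}
Fix $\Gamma_{2}\in(\Gamma_{-},\Gamma_{1})$. We have $|\hat{f}|\leq 3e^{4t}$ on
the disc $|y|\leq 2$. The two-constants theorem in this disc, slit along
$[0,\rho_{1}]$, yields a complex neighborhood of $[0,\rho_{1}]$, independent of
$t$, on which $|\hat{f}|\leq 3e^{-\Gamma_{2}t}$. At all other points with
$|y|\leq\rho_{1}$ we have $|y|-\re y\geq c$, and so by (\ref{eq:growth}) the
expression maximized in (\ref{eq:inverse}) is at most $2e^{-c(t^{2}-t)}$ there.
Hence $|f_{M}|\leq e^{-\Gamma_{-}t}$ for all large $t$.
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em \itemsep 0pt}
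\item Br\"{a}nd\'{e}n, P. and J. Jonasson [2012], ``Negative Dependence in
Sampling,'' \emph{Scandinavian Journal of Statistics} 39, 830--838.

\item Byrd, P. F. and M. D. Friedman [1971], \emph{Handbook of Elliptic
Integrals for Engineers and Scientists}, 2nd edition, Springer.

\item Deville, J.-C. and Y. Till\'{e} [1998], ``Unequal Probability Sampling
Without Replacement Through a Splitting Method,'' \emph{Biometrika} 85,
89--101.

\item Foster, D. P. and S. Hart [2024], ``Large Deviations Inequalities for
Unequal Probability Sampling Without Replacement,'' arXiv:2411.03955.

\item Hoeffding, W. [1963], ``Probability Inequalities for Sums of Bounded
Random Variables,'' \emph{Journal of the American Statistical Association} 58,
13--30.

\item Huber, M. [2016], ``Nearly Optimal Bernoulli Factories for Linear
Functions,'' \emph{Combinatorics, Probability and Computing} 25, 577--591.

\item Joag-Dev, K. and F. Proschan [1983], ``Negative Association of Random
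Variables with Applications,'' \emph{Annals of Statistics} 11, 286--295.

\item Keane, M. S. and G. L. O'Brien [1994], ``A Bernoulli Factory,''
\emph{ACM Transactions on Modeling and Computer Simulation} 4, 213--219.

\item Lahiri, D. B. [1951], ``A Method of Sample Selection Providing Unbiased
Ratio Estimates,'' \emph{Bulletin of the International Statistical Institute}
33, 133--140.

\item \L atuszy\'{n}ski, K., I. Kosmidis, O. Papaspiliopoulos, and G. O.
Roberts [2011], ``Simulating Events of Unknown Probabilities via Reverse Time
Martingales,'' \emph{Random Structures and Algorithms} 38, 441--452.

\item McDiarmid, C. [1989], ``On the Method of Bounded Differences,'' in
\emph{Surveys in Combinatorics}, Cambridge University Press, 148--188.

\item Moitra, A. and M. Saks [2013], ``A Polynomial Time Algorithm for Lossy
Population Recovery,'' \emph{Proceedings of FOCS 2013}.

\item Morina, G., K. \L atuszy\'{n}ski, P. Nayar, and A. Wendland [2022],
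``From the Bernoulli Factory to a Dice Enterprise via Perfect Sampling of
Markov Chains,'' \emph{Annals of Applied Probability} 32; arXiv:1912.09229.

\item Nacu, \c{S}. and Y. Peres [2005], ``Fast Simulation of New Coins from
Old,'' \emph{Annals of Applied Probability} 15, 93--115.

\item Niazadeh, R., R. Paes Leme, and J. Schneider [2021], ``Combinatorial
Bernoulli Factories: Matchings, Flows, and Other Polytopes,''
\emph{Proceedings of STOC 2021}.

\item Paes Leme, R. and R. Niazadeh [2026], ``Combinatorial Bernoulli Factories
with Polynomially Many Coins,'' arXiv:2611.17223.

\item Paes Leme, R. and J. Schneider [2022], ``Multiparameter Bernoulli
Factories,'' arXiv:2202.07216.

\item Polyanskiy, Y., A. T. Suresh, and Y. Wu [2017], ``Sample Complexity of
Population Recovery,'' \emph{Proceedings of COLT 2017}.

\item Ransford, T. [1995], \emph{Potential Theory in the Complex Plane},
Cambridge University Press.

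\item Rhee, C.-H. and P. W. Glynn [2015], ``Unbiased Estimation with Square
Root Convergence for SDE Models,'' \emph{Operations Research} 63, 1026--1043.

\item Sampford, M. R. [1967], ``On Sampling Without Replacement with Unequal
Probabilities of Selection,'' \emph{Biometrika} 54, 499--513.

\item Vershynin, R. [2018], \emph{High-Dimensional Probability}, Cambridge
University Press.

\item Wu, Y. and P. Yang [2016], ``Minimax Rates of Entropy Estimation on Large
Alphabets via Best Polynomial Approximation,'' \emph{IEEE Transactions on
Information Theory} 62, 3702--3720.
\end{list}

\end{document}
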